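# Optimal Policies for Dynamic Assortment Planning When Only the Optimal Revenue Is Predictable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic assortment planning under the uncapacitated multinomial logit (MNL) model when an adversary may replace the catalogue, the revenues and all utility parameters for every customer. Existing policies for changing customers assume a model of the utilities or a bound on their variation. We show that neither is needed. It suffices that one number, the optimal expected revenue, is a function of an observed context from a known class $\mathcal F$. Our main result converts any scalar online least-squares algorithm with regret $\Lambda$ against $\mathcal F$ into an assortment policy with regret at most $7\sqrt{T\Lambda}$ over $T$ periods. The benchmark is the best assortment for each individual customer. The bound depends on neither the number of products nor the magnitude of the utilities. A lower bound then determines the minimax regret, up to logarithmic factors, for every convex class containing the constant $1/2$, in terms of its sequential fat-shattering dimension. For finite, linear, Lipschitz and bounded-variation classes, the upper and lower bounds agree up to constants.

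**Keywords:** dynamic assortment optimization, multinomial logit choice model, online regression, sequential fat-shattering dimension, minimax regret.

## 1 Introduction

A seller who offers assortments of substitutable products usually has to learn her customers' preferences while selling. The standard approach estimates a choice model and then optimizes against the estimate. Its regret grows with the size of the model, which under the MNL model means the number of products or the number of utility coefficients.

Chen, Wang and Zhou [7] found that this cost can be avoided in a stationary market without a capacity constraint. The optimal expected revenue $\theta^*$ is also an optimal revenue cutoff, so it is enough to search for this one number. Their trisection policy has regret $O(\sqrt T)$ for any number of products and never estimates a utility. It works by offering the same assortment many times to statistically identical customers.

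In online retailing and advertising, customers differ and catalogues turn over quickly, so the same decision problem may never occur twice. The literature on such markets returns to estimating utilities [8, 10, 12, 15, 21]. This raises a basic question. *When every customer is different, must the seller be able to predict how customers choose, or is it enough to predict how much they are worth?*

We prove that the second is enough. Our only modelling assumption beyond MNL choice is that the optimal revenue $\theta_t^*$ of customer $t$ equals $f(x_t)$, where $x_t$ is an observed context and $f$ is an unknown member of a known class $\mathcal F$. This has two advantages.

1. The utilities need not be learnable. They can be unbounded, unrelated across customers, and chosen in reaction to the seller's past decisions. The seller still competes with a clairvoyant who knows all of them.
2. The statistical and computational work is a single regression with a scalar response. Any model of the utilities induces a class $\mathcal F$ of at most the same cardinality, so the usual contextual models are covered as special cases.

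### 1.1 Our results and techniques

Let $\mathrm{fat}(\varepsilon)$ be the sequential fat-shattering dimension of $\mathcal F$, defined in Sec. 3, and put
$$\Gamma_T:=\sup_{1/T\le\varepsilon\le1}\min\Big\{\varepsilon T,\sqrt{T\,\mathrm{fat}(\varepsilon)}\Big\}.$$

**Theorem 1 (informal).** *Every online least-squares algorithm with regret $\Lambda$ against $\mathcal F$ yields an assortment policy with regret at most $7\sqrt{T\Lambda}$. If $\mathcal F$ is convex and contains the constant $1/2$, the minimax regret lies between $c\,\Gamma_T/\ln^3T$ and $C(1+\Gamma_T)\sqrt{\ln T}$ for universal constants $c,C>0$. In the settings of Table 1 it is determined up to constants.*

**Table 1.** Minimax regret under the uncapacitated MNL model. Parameter ranges are given in Sec. 3. Only the last row assumes a model of the utilities.

| Setting | Minimax regret |
|---|---|
| $\theta_t^*$ is constant | $\Theta(\sqrt T)$ |
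| (S1) at most $H$ candidate functions | $\Theta(\min\{T,\sqrt{T\ln H}\})$ |
| (S2) $\theta_t^*$ is linear in $d$ features | $\Theta(\sqrt{dT\ln T})$ |
| (S3) $\theta_t^*$ is Lipschitz in $d$ features | $\Theta_d(T^{(d+1)/(d+2)})$ |
| (S4) $\theta_t^*$ has total variation at most $V$ | $\Theta(V^{1/3}T^{2/3})$ |
| (S5) linear utilities, coefficient norm at most $B$ | $\Theta(\min\{T,\sqrt{dT\ln(BT)}\})$ |

The upper bound has to overcome two obstacles. A cutoff slightly above $\theta^*$ can lose all revenue, so an accurate forecast does not imply a small regret. A cutoff far below $\theta^*$ can earn almost exactly the cutoff itself, so a poor forecast can appear to be confirmed by the data. We therefore offer the products above a slightly discounted forecast, and convert the customer's response into a randomized label or no label at all. The MNL structure implies that the forecast's expected excess squared loss on this label controls the revenue lost in the same period (Lemmas 3 and 4). Since this is a one-period statement, no stationarity is needed.

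For the lower bound, the obstacle is that $\theta_t^*$ must equal $f(x_t)$ exactly. A shattered tree only controls the side of a threshold on which $f(x_t)$ lies, and the exact value may reveal the rest of the path. We use an entropy argument to extract from any shattered tree many fair binary tests at one common scale (Lemma 8). We then bound the total information that earlier tests leak about later ones (Lemma 7).

Sec. 2 reviews earlier work and Sec. 3 gives the model. Sec. 4 develops the one-period inequalities. The upper bounds are in Secs. 5 and 6, and the lower bounds are in Sec. 7. Sec. 8 lists open questions. All lemmas are proved in the supplementary material.

## 2 Related work

### 2.1 Dynamic assortment planning

The optimality of revenue-ordered assortments under the MNL model is classical [18]. For a stationary market with $N$ products and capacity $K\le N/4$, the optimal regret is $\sqrt{NT}$ up to logarithmic factors when $T\ge N$ [1, 6]. Without a capacity constraint it is $\Theta(\sqrt T)$ [7]. Peeters and den Boer [16] obtain an anytime $\sqrt T$ bound by stochastic approximation. Our starting point is the fixed-point property used in these two papers.

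For contextual models with linear utilities, the policies in [8, 12] have regret $\widetilde O(d\sqrt T)$ plus lower-order terms. Those terms involve a curvature constant that can be exponential in $B$. The $\widetilde O(\sqrt{dT})$ bound in [15] is multiplied by such a constant and assumes stochastic contexts. Zhang and Luo [21] treat general classes of utility functions, with regret polynomial in $N$ and $K$. For drifting utilities, Foussoul, Goyal and Gupta [10] obtain regret $\widetilde O(N^{1/3}\Delta^{1/3}T^{2/3}+\sqrt{NT})$, where $\Delta$ measures the variation of the utility vector and need not be known. These papers allow capacity constraints, which we do not. All of them restrict the utilities themselves.

### 2.2 Online regression and threshold learning

Foster and Rakhlin [9] reduce contextual bandits to online regression, assuming that the mean reward of every action is realizable. We assume this only for the optimal value. In reinforcement learning, even realizability of all optimal action values can leave a problem exponentially hard [20].

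The closest assumption to ours appears in the contextual Pandora's box problem of Atsidakou et al. [2], where only reservation values are realizable. For linear classes they prove regret of order $T^{3/4}$ with full information and $T^{5/6}$ with bandit feedback.

Our problem shares its one-sided feedback with apple tasting [11] and its discontinuous loss with contextual pricing [14]. The small upward bias in our labels plays the role of the optimistic term in Feel-Good Thompson sampling [22]. The experts in Lemma 5 are due to [3, 17]. Two of our lower-bound instances borrow known devices: geometrically growing features from [13], and independent time blocks from [4].

## 3 Model specification

In period $t=1,\dots,T$, nature chooses a context $x_t\in\mathcal X$, a finite catalogue $\mathcal N_t$, revenues $r_{ti}\in[0,1]$ and utility parameters $v_{ti}\ge0$. These may depend on everything that happened before period $t$. The seller sees all of them except the $v_{ti}$, and offers any set $S_t\subseteq\mathcal N_t$.

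Write $v_t(S)=\sum_{i\in S}v_{ti}$. The customer buys $i\in S_t$ with probability $v_{ti}/(1+v_t(S_t))$ and otherwise buys nothing. The seller observes this outcome. Define
$$R_t(S)=\frac{\sum_{i\in S}r_{ti}v_{ti}}{1+v_t(S)},\qquad \theta_t^*=\max_{S\subseteq\mathcal N_t}R_t(S),\qquad \rho_t=\theta_t^*-R_t(S_t).$$
The regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\rho_t$, and it never exceeds $T$.

The seller knows a class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]$. Our main assumption is the following.

**(A1)** There is an $f\in\mathcal F$, fixed before the first period, with $\theta_t^*=f(x_t)$ for all $t$.

The minimax regret $\mathcal M_T(\mathcal F)$ is the infimum over policies of the largest regret under (A1). We call $\mathcal F$ *star-shaped* if $\frac12+\lambda(f-\frac12)\in\mathcal F$ for all $f\in\mathcal F$ and $\lambda\in[0,1]$. Every convex class containing the constant $1/2$ is star-shaped.

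Following [17], $\mathrm{fat}(\varepsilon)$ is the supremum of the depths $D$ of trees that $\mathcal F$ shatters at scale $\varepsilon$. Such a tree consists of contexts $x_j(\beta_{<j})$, numbers $y_j(\beta_{<j})$ and functions $f_\beta\in\mathcal F$, indexed by $\beta\in\{\pm1\}^D$, such that
$$\beta_j\big(f_\beta(x_j(\beta_{<j}))-y_j(\beta_{<j})\big)\ge\varepsilon/2\qquad\text{for all }\beta\text{ and }j\le D.$$

The five concrete settings are as follows. All norms are Euclidean.

- **(S1)** (A1) holds with $|\mathcal F|\le H$, where $H\ge2$. The lower bound refers to the worst such class.
- **(S2)** $\theta_t^*=\frac12+\langle w,x_t\rangle$, with $\|x_t\|\le1$ and an unknown $w\in\mathbb R^d$ satisfying $\|w\|\le\frac12$.
- **(S3)** (A1) holds for the class of 1-Lipschitz functions from $[0,1]^d$ to $[0,1]$.
- **(S4)** $\sum_{t<T}|\theta_{t+1}^*-\theta_t^*|\le V$ for a known $V\in[1,T]$.
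- **(S5)** $v_{ti}=\exp\langle w,x_{ti}\rangle$, with observed features $\|x_{ti}\|\le1$ and an unknown $w\in\mathbb R^d$ satisfying $\|w\|\le B$, for a known $B\ge1$.

In (S2) and (S5) we take $d\ge2$ and $T\ge d^3$. Throughout, $T\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, except in (S3), where the constants may depend on $d$.

## 4 The revenue potential function and randomized labels

This section concerns a single period, so we drop the index $t$. As in [7], define the level sets $\mathcal L_\theta=\{i:r_i\ge\theta\}$ and the potential function $F(\theta)=R(\mathcal L_\theta)$. We use the known fixed-point property $F(\theta^*)=\theta^*$ in the following form.

**Lemma 1.** *The number $\theta^*$ is the unique solution of $\sum_iv_i(r_i-\theta)_+=\theta$. For every assortment $S$,*
$$\theta^*-R(S)=\frac{\sum_{i\in S}v_i(\theta^*-r_i)_++\sum_{i\notin S}v_i(r_i-\theta^*)_+}{1+v(S)}.$$

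Both obstacles of Sec. 1.1 appear in one example. Take a fine grid of revenues. Give the products up to some level very large weights that decrease rapidly with revenue, and give the others weight zero. Then $F(\theta)$ is close to $\theta$ up to about $\theta^*$, and zero afterwards.

Fix $\eta\in(0,1/2]$ and a forecast $m\in[0,2]$, and put $b=m-2\eta$. Offer $\mathcal L_{m-\eta}$ and generate $Z\in\{0,2,\bot\}$ by the rule below, where $\bot$ means that no label is produced.

> **Labelling rule.** If nothing is bought, set $Z=0$. If a product of revenue $r$ is bought, set $Z=2$ with probability $(r-b)/(2-b)$, and set $Z=\bot$ otherwise.

Every offered product has $b+\eta\le r\le1$, so this is a valid probability. Define
$$z=m-\theta^*,\qquad \rho=\theta^*-F(m-\eta),\qquad a=\Pr[Z\ne\bot],\qquad \xi=\mathbb E\big[(Z-\theta^*)\mathbb I[Z\neq\bot]\big].$$
The next lemma shows that the labels have mean at least $\theta^*$ whenever the cutoff is too low. This holds even though the revenue actually collected has mean at most $\theta^*$.

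**Lemma 2.** *We always have*
$$\xi=(1-a)(2\eta-z)-\rho.\tag{1}$$
*Suppose $z\le\eta$, and let $q$ be the probability that a product with revenue below $\theta^*$ is bought. Then*
$$\rho\le(\eta-z)q\qquad\text{and}\qquad \eta q/3\le\xi\le2\eta-z.\tag{2}$$

We connect revenue with squared loss through the nonnegative quantity
$$\Phi=\begin{cases}az^2+2|z|\xi&\text{if }z\le\eta,\\ z^2+2z\rho&\text{if }z>\eta.\end{cases}$$

**Lemma 3.** *We have $az^2\le\Phi$, $\ \eta\rho\le\eta^2+\frac32\Phi$, and $\eta|z|\le\eta^2+5\Phi$.*

For a competing forecast $y\in[0,1]$, define the excess loss and an error penalty by
$$X(y)=\big[(m-Z)^2-(y-Z)^2\big]\mathbb I[Z\ne\bot],\qquad \psi(u)=u^2+u\,\mathbb I[u>\eta/2].$$

**Lemma 4.** *We have $\mathbb EX(\theta^*)\ge\Phi-4\eta^2$. For every $y\in[0,1]$,*
$$\mathbb EX(y)\ge\tfrac12\Phi-6\eta^2-7\psi(y-\theta^*).$$

## 5 The regression policy and regret analysis

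A *regression oracle* maps a list of past examples $(x,Z)$ and a new context to a forecast in $[0,2]$. It has *regret* $\Lambda>0$ against $\mathcal F$ if, on every sequence of at most $T$ examples with labels in $\{0,2\}$, its forecasts satisfy
$$\sum_k(m_k-Z_k)^2-\sum_k(f(x_k)-Z_k)^2\le\Lambda\qquad\text{for all }f\in\mathcal F.$$

> **Algorithm 1: The regression policy.**
>
> **Input:** a regression oracle and $\eta\in(0,1/2]$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and obtain the oracle's forecast $m_t$.
> 2. Offer $S_t=\{i\in\mathcal N_t:r_{ti}\ge m_t-\eta\}$.
> 3. Observe the purchase and draw $Z_t$ by the labelling rule.
> 4. If $Z_t\ne\bot$, append $(x_t,Z_t)$ to the oracle's examples.

Each period takes one forecast, at most one update, and one scan of the catalogue.

**Theorem 2.** *Suppose (A1) holds and the oracle has regret $\Lambda$ against $\mathcal F$. Then Algorithm 1 satisfies*
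$$\mathrm{Reg}_T\le7\eta T+\frac{3\Lambda}{2\eta}.$$
*With $\eta=\frac12\min\{1,\sqrt{\Lambda/T}\}$, we have $\mathrm{Reg}_T\le7\sqrt{T\Lambda}$.*

*Proof.* Apply Sec. 4 conditionally on the past and on nature's choice in period $t$. The oracle guarantee and (A1) give $\sum_tX_t(\theta_t^*)\le\Lambda$ on every sample path. Hence $\mathbb E\sum_t\Phi_t\le\Lambda+4\eta^2T$ by Lemma 4. Lemma 3 gives
$$\mathrm{Reg}_T\le\eta T+\frac3{2\eta}\,\mathbb E\sum_t\Phi_t,\tag{3}$$
which proves the first claim. The second follows by substitution if $\Lambda\le T$, and from $\mathrm{Reg}_T\le T$ otherwise. ∎

### 5.1 Inexact forecasts and general classes

An *expert* $e$ announces a number $e_t\in[0,1]$ in each period, based on what the seller has seen before she chooses $S_t$. Given prior weights with $\sum_e\pi_e\le1$, the *exponential-weights oracle* forecasts the average of the $e_t$ with weights proportional to
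$$\pi_e\exp\Big\{-\tfrac18\sum_{k<t:\,Z_k\ne\bot}(e_k-Z_k)^2\Big\}.$$
The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$. The standard analysis [5, Sec. 3.3] therefore gives, on every sample path,
$$\sum_tX_t(e_t)\le8\ln(1/\pi_e)\qquad\text{for every expert }e.\tag{4}$$

The following theorem does not assume (A1).

**Theorem 3.** *Run Algorithm 1 with exponential weights and a uniform prior on a finite set $\mathcal E$ of experts. For every strategy of nature,*
$$\mathrm{Reg}_T\lesssim\eta T+\frac1\eta\Big(\ln|\mathcal E|+\mathbb E\min_{e\in\mathcal E}\sum_{t}\psi(e_t-\theta_t^*)\Big).$$

*Proof.* The best expert depends on the sample path, so we need a bound that is uniform over experts. Fix $e$ and write $X_t=X_t(e_t)$ and $\psi_t=\psi(e_t-\theta_t^*)$. Let $\mathbb E_t$ denote expectation given the past and nature's choice in period $t$.

We have $|X_t|\le4$, and $X_t=(m_t-e_t)(m_t+e_t-2Z_t)$ in labelled periods. By Lemma 3,
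$$\mathbb E_tX_t^2\le16a_t(m_t-e_t)^2\le32(\Phi_t+\psi_t).$$
Take $\lambda=1/128$. Lemma 4 and the inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
$$\mathbb E_t\exp\{-\lambda X_t\}\le\exp\{-\lambda(\Phi_t/4-6\eta^2-8\psi_t)\}.$$
Thus $U(e)=\sum_t(\Phi_t/4-6\eta^2-8\psi_t-X_t)$ satisfies $\mathbb E\exp\{\lambda U(e)\}\le1$. By Jensen's inequality, $\mathbb E\max_eU(e)\le128\ln|\mathcal E|$. Combining this with (4),
$$\tfrac14\,\mathbb E\sum_t\Phi_t\le6\eta^2T+136\ln|\mathcal E|+8\,\mathbb E\min_e\sum_t\psi(e_t-\theta_t^*).$$
Now apply (3). ∎

**Lemma 5** (after [3, 17])**.** *Let $\varepsilon\in(0,1]$ and $\mathrm{fat}(\varepsilon)<\infty$. There is a set of at most $(1+T\lceil1/\varepsilon\rceil)^{\mathrm{fat}(\varepsilon)}$ experts with the following property. For every $f\in\mathcal F$ and every context sequence, some expert satisfies $f(x_t)-2\varepsilon\le e_t\le f(x_t)$ for all $t\le T$.*

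**Theorem 4.** *Every class satisfies $\mathcal M_T(\mathcal F)\lesssim(1+\Gamma_T)\sqrt{\ln T}$. If $\mathrm{fat}(\varepsilon)<\infty$ for all $\varepsilon>0$, then $\mathcal M_T(\mathcal F)=o(T)$.*

*Proof.* For $\varepsilon\in[1/T,1]$ and $\eta\in(0,1/2]$, Theorem 3 and Lemma 5 give
$$\mathcal M_T(\mathcal F)\lesssim\eta T+\frac{\mathrm{fat}(\varepsilon)\ln T+\varepsilon^2T}{\eta}.$$
This bound holds trivially for $\eta>1/2$ as well.

Let $\varepsilon=(1+\Gamma_T)/T$. If $\varepsilon>1$, the first claim is trivial. Otherwise $\varepsilon T>\Gamma_T$, so the definition of $\Gamma_T$ forces $\mathrm{fat}(\varepsilon)\le\Gamma_T^2/T\le\varepsilon^2T$. Choosing $\eta=\varepsilon\sqrt{\ln T}$ proves the first claim. For the second, fix $\eta=\varepsilon$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

### 5.2 Concrete settings

**Corollary 1.** *The upper bounds in rows (S1)–(S5) of Table 1 hold. In (S2), the policy uses $O(d^2+|\mathcal N_t|)$ arithmetic operations in period $t$.*

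*Proof.* **(S1)** Apply Theorem 2 with $\Lambda=8\ln H$, which is valid by (4).

**(S2)** For features in the unit ball and labels bounded by $Y$, the Vovk–Azoury–Warmuth forecaster has regret at most $\|w\|^2+dY^2\ln(1+T/d)$ against each $w$ [5, Theorem 11.8]. It takes $O(d^2)$ operations per step. Run it on the labels $Z-\frac12$, add $\frac12$ to its output, and clip to $[0,2]$. Clipping cannot increase the loss, so Theorem 2 applies with $\Lambda\lesssim d\ln T$.

**(S3)** The class has an $(\eta/2)$-net in supremum norm of log-cardinality $O_d(\eta^{-d})$ [19, Theorem 2.7.1]. Theorem 3 gives regret $\lesssim\eta T+\eta^{-d-1}$. Take $\eta=\frac12T^{-1/(d+2)}$.

**(S4)** Write $\theta_t^*=(V+1)(g_t-g_t')$, where $g$ and $g'$ are nondecreasing sequences in $[0,1]$. For every $\delta>0$, such sequences can be covered by $\exp\{O(1/\delta)\}$ brackets of root-mean-square width at most $\delta$ [19, Theorem 2.7.5]. Take $\delta=\eta/(V+1)$.

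For each ordered pair of brackets, form an expert by subtracting the upper end of the second from the lower end of the first, multiplying by $V+1$, and clipping to $[0,1]$. One of these experts satisfies $e_t\le\theta_t^*$ for all $t$ and $\sum_t(e_t-\theta_t^*)^2\le4\eta^2T$. Theorem 3 gives regret $\lesssim\eta T+V/\eta^2$. Take $\eta=\frac12(V/T)^{1/3}$.

**(S5)** We have $\partial R(S)/\partial\ln v_i=\Pr[i\mid S]\,(r_i-R(S))$, and the absolute values of these derivatives sum to at most 1. Hence $\theta_t^*$ is 1-Lipschitz in $w$. Take a $(1/T)$-net of the ball of radius $B$ with at most $(1+2BT)^d$ points, and let each point announce the optimal revenue it implies. The point nearest to $w$ has total penalty at most 2. Theorem 3 gives regret $\lesssim\eta T+d\ln(BT)/\eta$. Optimize $\eta$ and use $\mathrm{Reg}_T\le T$. ∎

The derivative bound has a further consequence. Suppose the catalogue and revenues are fixed, and each $\ln v_{ti}$ is a separate unknown 1-Lipschitz function of the context. Then (S3) holds, so the regret bound does not grow with the number of unknown functions.

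## 6 Improved regret with adaptive priors

If $\theta_t^*$ is an unknown constant, Theorem 3 with a grid of experts gives regret $O(\sqrt{T\ln T})$. Recentring the prior from time to time removes the logarithm. The resulting theorem contains the $O(\sqrt T)$ bounds of [7, 16] as the special case of an unchanging market.

**Theorem 5.** *There is a policy that does not know $T$ and satisfies $\mathrm{Reg}_T\lesssim\sqrt T$ whenever $\theta_t^*$ equals the same number $\theta^*$ in all periods.*

*Proof.* Epoch $k=1,2,\dots$ has $4^k$ periods and runs Algorithm 1 afresh with $\eta_k=2^{-k}$ and exponential weights. The experts are the constants $\mu_k+j\eta_k$ for $j\in\mathbb Z$, clipped to $[0,1]$, with prior $\pi_j=1/(3(1+|j|)^2)$. Here $\mu_1=1/2$, and $\mu_{k+1}$ is the average forecast in epoch $k$. Since $\rho_t\ge0$, we may assume that the last epoch is completed.

Let $K_k=|\mu_k-\theta^*|/\eta_k$, and let $\Sigma_k$ be the sum of $\Phi_t$ over epoch $k$. The expert $j=\lfloor(\theta^*-\mu_k)/\eta_k\rfloor$ lies in $[\theta^*-\eta_k,\theta^*]$ and has $|j|\le1+K_k$. Lemma 4, (4) and $4^k\eta_k^2=1$ give
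$$\mathbb E[\Sigma_k\mid K_k]\le26+16\ln\big(3(2+K_k)^2\big).$$
The last inequality of Lemma 3 gives $K_{k+1}\le2+10\Sigma_k$. By Jensen's inequality,
$$\mathbb EK_{k+1}\le442+320\ln(2+\mathbb EK_k).$$
Since $K_1\le1$, the sequences $\mathbb EK_k$ and $\mathbb E\Sigma_k$ are bounded by a universal constant. By (3), epoch $k$ has regret $O(2^k)$. Summing over epochs proves the theorem. ∎

## 7 Lower bound

**Theorem 6.** *If $\mathcal F$ is star-shaped, then for every $\varepsilon\in(0,1]$,*
$$\mathcal M_T(\mathcal F)\gtrsim\frac{\min\{\varepsilon T,\sqrt{T\,\mathrm{fat}(\varepsilon)}\}}{\ln^3(2/\varepsilon)}.$$
*In particular, $\mathcal M_T(\mathcal F)\gtrsim\Gamma_T/\ln^3T$.*

Together with Theorem 4, this shows that a star-shaped class admits sublinear regret if and only if $\mathrm{fat}(\varepsilon)$ is finite at every scale. If $\mathrm{fat}(\varepsilon)=\Theta(\varepsilon^{-p})$ as $\varepsilon\to0$, for any $p>0$, then the minimax regret is $\widetilde\Theta(T^{(p+1)/(p+2)})$.

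**Theorem 7.** *The lower bounds in all rows of Table 1 hold.*

### 7.1 Two-product markets and test sequences

Both proofs use only two products per period, as in [7]. For $s\in[\frac25,\frac35]$, let $\mathcal I(s,\Delta)$ be the market
$$r_1=1,\qquad r_2=s,\qquad v_1=e^\Delta\frac s{1-s},\qquad v_2=1.$$
Call an assortment *wrong* if it contains product 2 when $\Delta>0$, or omits product 2 when $\Delta<0$.

**Lemma 6.**

1. *If $|\Delta|\le1$, every wrong assortment loses at least $|\Delta|/50$.*
2. *For every assortment, the Kullback–Leibler divergence of the purchase distribution under $\mathcal I(s,\Delta)$ from that under $\mathcal I(s,0)$ is at most $\Delta^2/8$.*
3. *For every $\theta\in[\frac25,\frac35]$, there is a $\Delta$ between $4(\theta-s)$ and $13(\theta-s)$ such that $\mathcal I(s,\Delta)$ has optimal revenue exactly $\theta$.*

A *test sequence* of length $D$ consists of a filtration $\mathcal H_0\subseteq\dots\subseteq\mathcal H_D$ on a finite probability space, events $A_j\in\mathcal H_{j-1}$, and $\mathcal H_j$-measurable signs $\sigma_j$. We require that, on $A_j$, the sign $\sigma_j$ is uniform given $\mathcal H_{j-1}$. Stage $j$ is *active* if $A_j$ occurs. The *density* of the sequence is $\alpha=\frac1D\sum_j\Pr[A_j]$.

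**Lemma 7.** *Take a test sequence of length $D\le T$ and density $\alpha$, and let $0<13\gamma\le\sqrt{D/T}$. Let $x_j$ and $s_j\in[\frac25,\frac35]$ be $\mathcal H_{j-1}$-measurable. Let $\Delta_j$ be any random variables with $\gamma\le\sigma_j\Delta_j\le13\gamma$ on $A_j$. Suppose nature goes through the active stages in order, presenting the context $x_j$ and the market $\mathcal I(s_j,\Delta_j)$ for $\lfloor T/D\rfloor$ periods each. Then, whatever nature does afterwards, every policy has expected regret at least $\alpha\gamma T/400$.*

The variable $\Delta_j$ need not be $\mathcal H_j$-measurable, so it may carry information about later signs.

**Lemma 8.** *Suppose $\mathrm{fat}(\varepsilon)\ge D\ge1$ for some $\varepsilon\in(0,1]$, and let $L=\log_2\lceil4/\varepsilon\rceil$. There exist a number $\delta\ge\varepsilon/2$, a test sequence of length $D$ and density at least $1/(20L^3)$, a random $f\in\mathcal F$, and $\mathcal H_{j-1}$-measurable $x_j\in\mathcal X$ and $c_j\in[0,1]$ such that*
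$$\delta/4\le\sigma_j\big(f(x_j)-c_j\big)\le\delta\qquad\text{on }A_j.$$

### 7.2 Proof of Theorem 6

We may assume $\mathrm{fat}(\varepsilon)\ge1$. Apply Lemma 8 with $D=\min\{\mathrm{fat}(\varepsilon),T\}$, and set
$$\gamma=\tfrac1{13}\min\{\varepsilon,\sqrt{D/T}\},\qquad\lambda=\gamma/\delta\le\tfrac15.$$
Put $\tilde f=\frac12+\lambda(f-\frac12)\in\mathcal F$ and $s_j=\frac12+\lambda(c_j-\frac12)$. Both take values in $[\frac25,\frac35]$, and $\gamma/4\le\sigma_j(\tilde f(x_j)-s_j)\le\gamma$ on $A_j$.

By Lemma 6(3), there are markets $\mathcal I(s_j,\Delta_j)$ with optimal revenue $\tilde f(x_j)$ and with $\gamma\le\sigma_j\Delta_j\le13\gamma$ on $A_j$. In the periods left after the active stages, use any context $x$ and a market with optimal revenue $\tilde f(x)$. Every realization then satisfies (A1). Lemma 7 gives average regret at least $\gamma T/(8000L^3)$. Finally, $13\gamma T=\min\{\varepsilon T,\sqrt{T\,\mathrm{fat}(\varepsilon)}\}$ and $L\lesssim\ln(2/\varepsilon)$. ∎

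### 7.3 Proof of Theorem 7

Use $D$ independent uniform signs with their natural filtration. Make all stages active, and set $s_j=1/2$ and $\gamma=\frac1{13}\sqrt{D/T}$. Repeat the last stage in any leftover periods. Lemma 7 gives regret $\gtrsim\sqrt{DT}$ provided $\gamma\le\sigma_j\Delta_j\le13\gamma$. By Lemma 6(3), this can be arranged whenever the optimal revenue $\theta_j$ of stage $j$ satisfies $\gamma/4\le\sigma_j(\theta_j-\frac12)\le\gamma$.

In the first four cases below we take $\theta_j=\frac12+\sigma_j\gamma/4$.

**Constant optimal revenue.** Take $D=1$.

**(S1)** Take $D=\min\{T,\lfloor\log_2H\rfloor\}$ distinct contexts and the $2^D$ resulting functions.

**(S3)** Let $k=\lfloor T^{1/(d+2)}\rfloor$, and take as contexts the $D=k^d$ points of a grid with spacing $1/k$. Since $\gamma\le1/k$, the prescribed values extend to a 1-Lipschitz function into $[0,1]$.

**(S4)** Take $D=\lceil V^{2/3}T^{1/3}\rceil\le T$. The total variation is at most $D\gamma/2\le V$.

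**(S5)** Here each coordinate of $w$ stores several signs. Let
$$J=\min\Big\{\big\lfloor\log_8(6BT^{1/6})\big\rfloor,\ \big\lfloor T/(d-1)\big\rfloor\Big\}\ge1,\qquad D=(d-1)J.$$
Index the stages by pairs $(k,j)$ with $1\le k\le d-1$ and $1\le j\le J$, in lexicographic order. Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis, and define
$$w=\frac B{\sqrt d}\Big(\mathbf e_0+\sum_{k,j}\sigma_{kj}4^{-j}\mathbf e_k\Big),\qquad x_{kj}=\frac{3\gamma\,4^j\sqrt d}{2B}\Big(\mathbf e_k-\sum_{l<j}\sigma_{kl}4^{-l}\,\mathbf e_0\Big).$$
Then $\|w\|\le B$, and $x_{kj}$ depends only on earlier signs. Using $d\le T^{1/3}$ and $\sqrt J\le2^J$,
$$\|x_{kj}\|\le\frac{2\gamma\,4^J\sqrt d}B\le\frac{2\cdot8^J}{13BT^{1/6}}\le1.$$
Moreover,
$$\langle w,x_{kj}\rangle=\tfrac32\gamma\Big(\sigma_{kj}+\sum_{l>j}\sigma_{kl}4^{j-l}\Big),\qquad\text{so}\qquad\gamma\le\sigma_{kj}\langle w,x_{kj}\rangle\le2\gamma.$$
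Give product 1 the feature $x_{kj}$ and product 2 the feature $0$. This is the market $\mathcal I(\frac12,\langle w,x_{kj}\rangle)$. The claim follows because $D\gtrsim\min\{T,d\ln(BT)\}$.

**(S2)** Use the contexts $x_{kj}$ above with $B=1$, and the coefficient vector $w/4$. Then $\gamma/4\le\sigma_{kj}(\theta_{kj}-\frac12)\le\gamma/2$. Also $D\gtrsim d\ln T$, because $T\ge d^3$. ∎

## 8 Conclusion and future directions

Under the uncapacitated MNL model, a seller who can learn the optimal revenue can also earn it, even when the customers' preferences cannot be learned. For star-shaped classes, the complexity of this scalar prediction problem determines the minimax regret up to logarithmic factors.

The result cannot extend to general capacity constraints. The hard capacitated instances of [6] all have the same optimal revenue, so their $\Omega(\min\{T,\sqrt{NT}\})$ lower bound holds even when $\theta^*$ is known.

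Several questions remain open. The general upper and lower bounds differ by logarithmic factors, and the lower bound requires a star-shaped class. The parameter $\eta$ is tuned to the complexity of the class, and it would be useful to know how far this can be avoided. Finally, our policy for (S5) enumerates a net of exponential size, and we do not know whether its rate can be attained in polynomial time.

---

# Supplementary Material

## A Proof of technical lemmas in Sec. 4

### A.1 Proof of Lemma 1

For every $S$,
$$(1+v(S))(R(S)-\theta^*)=\sum_{i\in S}v_i(r_i-\theta^*)-\theta^*.$$
The maximum over $S$ of the left side is $0$. The maximum of the right side is $\sum_iv_i(r_i-\theta^*)_+-\theta^*$. So $\theta^*$ solves the stated equation. The solution is unique because $\sum_iv_i(r_i-\theta)_+-\theta$ is strictly decreasing. Replacing the last $\theta^*$ in the display by $\sum_iv_i(r_i-\theta^*)_+$ gives the formula for $\theta^*-R(S)$. ∎

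### A.2 Proof of Lemma 2

Let $r$ be the collected revenue, with $r=0$ if nothing is bought. Given the customer's response, $(Z-b)\mathbb I[Z\ne\bot]$ has mean $r-b$. Its unconditional mean is therefore $\theta^*-\rho-b$. Subtracting $a(\theta^*-b)$ and using $\theta^*-b=2\eta-z$ gives (1).

Now suppose $z\le\eta$, and let $S=\mathcal L_{m-\eta}$. The upper bound on $\xi$ follows from (1). The set $S$ contains every product with $r_i\ge\theta^*$, and every product in $S$ has $\theta^*-r_i\le\eta-z$. Lemma 1 then gives $\rho\le(\eta-z)q$.

Lemma 1 also gives $\theta^*=\sum_{i\in S}v_i(r_i-\theta^*)_+$. Hence
$$(1+v(S))\,\xi=\sum_{i\in S}v_i\frac{(2-\theta^*)(r_i-b)}{2-b}-\theta^*=\sum_{i\in S}v_i\Big[\frac{(2-\theta^*)(r_i-b)}{2-b}-(r_i-\theta^*)_+\Big].$$
If $r_i\ge\theta^*$, the bracket equals $(2-r_i)(\theta^*-b)/(2-b)$, which is nonnegative. If $r_i<\theta^*$, the bracket is at least $\eta/3$, because $2-\theta^*\ge1$, $r_i-b\ge\eta$ and $2-b\le3$. Thus $\xi\ge\eta q/3$. ∎

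### A.3 Proof of Lemma 3

The first inequality follows from $a\le1$ when $z>\eta$, and from $\xi\ge0$ when $z\le\eta$.

For the second, if $z>\eta$ then $\eta\rho\le z\rho\le\Phi/2$. If $z\le\eta$, then (2) gives
$$\eta\rho\le\eta^2+|z|\eta q\le\eta^2+3|z|\xi\le\eta^2+\tfrac32\Phi.$$

The third is immediate if $|z|\le\eta$. If $z>\eta$, it follows from $\eta z\le z^2\le\Phi$. If $z<-\eta$, then (1) gives
$$|z|\le2\eta-z=\xi+\rho+a(2\eta-z)\le\xi+\rho+3a|z|.$$
Therefore $\eta|z|\le|z|\xi+3az^2+\eta\rho\le3\Phi+\eta^2+\frac32\Phi$. ∎

### A.4 Proof of Lemma 4

Let $u=y-\theta^*$. Expanding both squares around $\theta^*$ gives
$$\mathbb EX(y)=a(z^2-u^2)-2(z-u)\xi.\tag{5}$$

First take $u=0$. If $z\le\eta$, then by (2),
$$\mathbb EX(\theta^*)=\Phi-4z_+\xi\ge\Phi-4z_+(2\eta-z)\ge\Phi-4\eta^2.$$
If $z>\eta$, substituting (1) gives
$$\mathbb EX(\theta^*)=z^2+2z\rho+(1-a)(z^2-4\eta z)\ge\Phi-4\eta^2.$$

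For general $u$, (5) gives $\mathbb EX(y)\ge\Phi-4\eta^2-u^2+2u\xi$. It remains to show that
$$-2u\xi\le\tfrac12\Phi+2\eta^2+6\psi(u).\tag{6}$$

*Case 1: $z\le\eta$.* If $|z|\ge2|u|$, then $2|u|\xi\le|z|\xi\le\Phi/2$. Otherwise (2) gives $\xi\le2\eta+2|u|$, so $2|u|\xi\le2\eta^2+6u^2$.

*Case 2: $z>\eta$.* Here $|z-2\eta|\le z$, so (1) gives
$$-2u\xi\le2u\rho+2|u|z\le2u\rho+\tfrac12z^2+2u^2.$$
If $u\le\eta/2$, then $2u\rho\le z\rho$. If $u>\eta/2$, then $2u\rho\le2u$. In either event (6) holds. ∎

## B Proof of the technical lemma in Sec. 5

### B.1 Proof of Lemma 5

Partition $[0,1]$ into $M=\lceil1/\varepsilon\rceil$ consecutive cells with left endpoints $0,\varepsilon,2\varepsilon,\dots$. Dimension will mean sequential fat-shattering dimension at scale $\varepsilon$.

Given a subclass $\mathcal G\subseteq\mathcal F$ and a context $x$, call a cell *full* if the set of $g\in\mathcal G$ with $g(x)$ in that cell is nonempty and has the same dimension as $\mathcal G$. Two non-adjacent cells cannot both be full. Indeed, they are at distance at least $\varepsilon$, so their shattered trees could be joined under the root $x$ to form a deeper tree shattered by $\mathcal G$.

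An expert is specified by at most $\mathrm{fat}(\varepsilon)$ periods and one cell for each of them. There are at most $(1+TM)^{\mathrm{fat}(\varepsilon)}$ such lists. The expert starts with $\mathcal G=\mathcal F$. In a listed period, it announces the left endpoint of the listed cell and restricts $\mathcal G$ to the functions whose value at $x_t$ lies in that cell. In any other period, it announces the left endpoint of the lowest full cell, or $0$ if there is none.

Given $f$ and the contexts, build a list recursively. Include period $t$, with the cell of $f(x_t)$, whenever that cell is not full. The function $f$ always stays in $\mathcal G$, and each listed period lowers the dimension. So at most $\mathrm{fat}(\varepsilon)$ periods are listed. In an unlisted period, $f(x_t)$ lies in the lowest full cell or the next one. In every period, therefore, $f(x_t)-2\varepsilon\le e_t\le f(x_t)$. ∎

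## C Proof of technical lemmas in Sec. 7

### C.1 Proof of Lemma 6

(1) Let $p=v_1/(1+v_1)$, which equals $s$ at $\Delta=0$. For $|\Delta|\le1$ we have $2/(3e)\le v_1\le3e/2$, so $dp/d\Delta=v_1/(1+v_1)^2\ge1/7$. Thus $p-s$ has the sign of $\Delta$, and $|p-s|\ge|\Delta|/7$.

If $\Delta>0$, Lemma 1 gives $\theta^*=p$, and any assortment containing product 2 loses at least $(p-s)/(2+v_1)$. If $\Delta<0$, it gives $\theta^*=(v_1+s)/(2+v_1)<s$, and any assortment omitting product 2 loses at least
$$\frac{s-\theta^*}{1+v_1}=\frac{s-p}{2+v_1}.$$
The claim follows from $7(2+v_1)\le50$.

(2) For a fixed assortment, the purchase distributions form an exponential family with natural parameter $\Delta$. The sufficient statistic is the indicator that product 1 is bought, whose variance is at most $1/4$. So the log-partition function has second derivative at most $1/4$, and the divergence is at most $\Delta^2/8$.

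(3) By Lemma 1, the choice $v_1=(\theta-(s-\theta)_+)/(1-\theta)>0$ gives optimal revenue $\theta$. The corresponding $\Delta$ is continuous in $\theta$ and vanishes at $\theta=s$. Its derivative is $1/\theta+1/(1-\theta)$ for $\theta>s$, and $2/(2\theta-s)+1/(1-\theta)$ for $\theta<s$. Both lie in $[4,13]$. ∎

### C.2 Proof of Lemma 7

By conditioning on the seller's internal randomness, we may assume that the policy is deterministic. Let $n=\lfloor T/D\rfloor$, and let $\omega$ be nature's random outcome. Let $Y_k$ be the list of customer responses in stage $k$, which is empty if the stage is inactive. Identify each $\mathcal H_j$ with the random atom containing $\omega$. Every assortment offered in stage $j$ is then a function of $(\mathcal H_{j-1},Y_{\le j})$.

Given $(\mathcal H_{k-1},Y_{<k})$ with $A_k$ occurring, consider the law that $Y_k$ would have in the market $\mathcal I(s_k,0)$. This reference law does not depend further on $\omega$. Mutual information is at most the expected divergence from any such reference law. Lemma 6(2) and the chain rule for divergence give
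$$I(\omega;Y_k\mid\mathcal H_{k-1},Y_{<k})\le\Pr[A_k]\cdot\frac{n(13\gamma)^2}8\le\frac{\Pr[A_k]}8.$$
Now apply the chain rule for mutual information, first in $k$ and then in $j$:
$$\begin{aligned}\sum_jI(\sigma_j;Y_{\le j}\mid\mathcal H_{j-1})&\le\sum_j\sum_{k\le j}I(\mathcal H_j;Y_k\mid\mathcal H_{j-1},Y_{<k})\\&=\sum_kI(\mathcal H_D;Y_k\mid\mathcal H_{k-1},Y_{<k})\le\frac{\alpha D}8.\end{aligned}\tag{7}$$

Fix $\ell\le n$ and an atom $h\subseteq A_j$ of $\mathcal H_{j-1}$. Let $I_{j,h}$ be the mutual information between $\sigma_j$ and $Y_{\le j}$ given $h$. If these two were independent given $h$, the $\ell$-th assortment of stage $j$ would be wrong with probability exactly $1/2$. By Pinsker's inequality, it is wrong with conditional probability at least $\frac12-\sqrt{I_{j,h}/2}$.

Multiply by $\Pr[h]$ and sum over $h$ and $j$. By (7) and the Cauchy–Schwarz inequality, the expected number of active stages whose $\ell$-th assortment is wrong is at least
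$$\frac{\alpha D}2-\sqrt{\alpha D\cdot\frac{\alpha D}{16}}=\frac{\alpha D}4.$$
Since $|\Delta_j|\le13\gamma\le1$ on $A_j$, each wrong assortment loses at least $\gamma/50$ by Lemma 6(1). Summing over $\ell$ and using $nD\ge T/2$ gives regret at least $\alpha\gamma T/400$. ∎

### C.3 Proof of Lemma 8

Take a shattered tree of depth $D$ and a uniformly random path $\beta$. Put $f=f_\beta$ and $x_j=x_j(\beta_{<j})$. Let $h=\varepsilon/4$, and cover $[0,1]$ by $M=\lceil4/\varepsilon\rceil$ disjoint consecutive cells of length $h$, starting at $0$. Let $C_j$ be the index of the cell containing $f(x_j)$. Note that $L=\log_2M\ge2$, and put $p=1/(10L)\le1/20$.

*Step 1: encoding the path.* We define messages $Q_1,\dots,Q_D$ recursively as functions of $\beta$. Given $Q_{<j}$, use fresh randomness to draw $C_j'$ from the conditional law of $C_j$ given $Q_{<j}$. Call step $j$ *spread* if
$$\Pr\big[|C_j-C_j'|\ge2\ \big|\ Q_{<j}\big]\ge p.$$
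In that case set $Q_j=C_j$. Otherwise, by averaging over $C_j'$, there is an index $c$ determined by $Q_{<j}$ with $\Pr[|C_j-c|\ge2\mid Q_{<j}]<p$. Then set $Q_j=\star$ if $|C_j-c|\le1$, and $Q_j=C_j$ if not.

In both cases, $Q_{\le j}$ confines $f(x_j)$ to an interval of length at most $3h<\varepsilon$. Given $\beta_{<j}$, the values of $f(x_j)$ possible under $\beta_j=1$ and under $\beta_j=-1$ are at least $\varepsilon$ apart. By induction, $Q_{\le j}$ determines $\beta_{\le j}$. Hence the conditional entropies of $Q_j$ given $Q_{<j}$ sum to $D$ bits.

*Step 2: many steps are spread.* A spread step has conditional entropy at most $L$ bits. Any other step has conditional entropy at most $h_2(p)+pL\le h_2(1/20)+1/10<1/2$, where $h_2$ is the binary entropy function. So the expected number of spread steps is at least $D/(2L)$.

It follows that the expected number of spread steps with $|C_j-C_j'|\ge2$ is at least $D/(20L^2)$. These differences fall into at most $L$ ranges $[2^k,2^{k+1})$ with $k\ge1$. Fix a range whose expected count is at least $D/(20L^3)$, and define
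$$\delta=2^kh\ge\varepsilon/2,\qquad A_j=\big\{j\text{ is spread and }2^k\le|C_j-C_j'|<2^{k+1}\big\}.$$

*Step 3: the test sequence.* Let $\mathcal H_{j-1}$ be generated by $Q_{<j}$, by $C'_{<j}$ and, if step $j$ is spread, by the *unordered* pair $\{C_j,C_j'\}$. Let $\mathcal H_D$ be generated by $Q_{\le D}$ and $C'_{\le D}$. These $\sigma$-fields increase, because $Q_j=C_j$ at spread steps. The event $A_j$ and the context $x_j$ are $\mathcal H_{j-1}$-measurable.

On $A_j$, let $\sigma_j$ be the sign of $C_j-C_j'$, and let $c_j$ be the midpoint of the centres of these two cells. This point lies between two non-adjacent cells, so $c_j\in[0,1]$. Off $A_j$, set $\sigma_j=1$ and $c_j=1/2$. Then $c_j$ is $\mathcal H_{j-1}$-measurable and $\sigma_j$ is $\mathcal H_j$-measurable.

Given $Q_{<j}$, the earlier draws $C'_{<j}$ are independent of $\beta$. So $C_j$ and $C_j'$ are independent and identically distributed given $(Q_{<j},C'_{<j})$. By exchangeability, $\sigma_j$ is uniform given $\mathcal H_{j-1}$ on $A_j$.

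Finally, $f(x_j)$ is within $h/2$ of the centre of its cell. On $A_j$, therefore,
$$\frac\delta4\le\frac{(2^k-1)h}2\le\sigma_j\big(f(x_j)-c_j\big)\le\frac{(|C_j-C_j'|+1)h}2\le\delta.$$
This completes the proof. ∎
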